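# Derandomizing Spiking Neural Networks with Constant Overhead, and the Power of the Sigmoid

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many neurons can be saved by noise in the stochastic spiking network model of Lynch, Musco and Parter. Our main result is that, within exponential time, the saving is at most a constant factor. Every function, partial or total, that $k$ stochastic neurons compute in $t$ rounds is computed by $O(k+\log t)$ deterministic neurons in $t\cdot\mathrm{poly}(k,\log t)$ rounds. The result is unconditional, allows arbitrary real weights, and does not depend on the number $n$ of inputs.

For much longer computations the answer changes. A network that converges in $t$ rounds can be replaced by $O(k^2+\log\log t)$ deterministic neurons, and also by $2^{O(k^2)}+O(\log n)$. The exponent $k^2$ is optimal: an explicit function is computed by $O(\sqrt{\log n})$ sigmoidal neurons but requires $\Omega(\sqrt n/\log n)$ threshold neurons, even with fair coins and unlimited time. This answers the question of whether any problem needs the full sigmoidal firing probability.

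As applications, we test exact equality with $O(\log n)$ deterministic neurons, exponentially fewer than the earlier randomized approximate tester. We also show that tolerant similarity testing requires $\Omega(\sqrt n)$ stochastic neurons in polynomial time.

## 1 Introduction

Neurons respond unreliably to their inputs, and a basic question about neural computation is whether this noise is a resource. The algorithmic theory of spiking networks has approached the question one task at a time. In this paper we answer it, in terms of network size, for all functions at once.

**Spiking Neural Network (SNN) Model.** We use the model of Lynch, Musco and Parter [LMP17]. A network runs in synchronous rounds and may contain cycles. Each neuron fires with a probability that is a sigmoid of its membrane potential, and its outgoing synapses all have one sign. The main cost is the number of non-input neurons, which can be far smaller than the number of inputs.

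**Past Work: Indexing, Similarity Testing and Timers.** The *neuro-RAM* of [LMP17] reads a specified bit of an $n$-bit input with $O(\sqrt n)$ neurons. That paper shows that noise is of little help for this task. It then feeds random indices to neuro-RAMs to test the similarity of two patterns, and presents this as a task where noise matters. Its constructions use neurons only as threshold gates and fair coins, and it asks whether some problem requires the full sigmoid. Hitron and Parter [HP19] later proved that noise helps in measuring time: an approximate $t$-round timer with constant error needs $O(1)$ stochastic neurons, but $\Theta(\log t)$ deterministic ones.

**This Paper: Arbitrary Functions.** We consider any task in which the input is held fixed and determines the correct output. Promise problems such as similarity testing are included. We bound the largest possible gap between stochastic and deterministic network size.

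### 1.1 Removing Noise Without Adding Neurons

The usual way to derandomize a nonuniform device is to fix the coins of many runs and take a majority. In a neural network those coins must be stored in the network itself. A recurrent network with $k$ neurons can use exponentially many coins in a single run, and it can have exponentially many inputs. Both numbers must disappear from the storage cost.

**Relation to Prior Work.** Adleman's argument [Adl78], used for Boltzmann machines by Parberry and Schnitger [PS89], gives $O(nkt)$ gates when applied to the unrolled network. VC dimension arguments can replace the union bound over inputs, at polynomial overhead [CKKLW95, Juk18].

The closest result to our main theorem is $\mathrm{RL}\subseteq\mathrm L/O(n)$, due to Fortnow and Klivans [FK06]. We share their plan of combining Nisan's generator [Nis92] with nonuniform advice. Their advice has length $O(n)$ and is not charged to the space bound. Ours must be independent of $n$ and must fit inside the network.

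Hitron, Musco and Parter [HMP20] use pseudorandomness to simulate networks by streaming algorithms, which does not give a small deterministic network. Recent work on sigmoidal circuits [LRWW26] concerns a different model, in which gates transmit real numbers. We know of no earlier general derandomization of spiking networks with constant-factor overhead.

### 1.2 Our Contributions

The *size* of a network is its number of non-input neurons. It *computes* $f$ in $t$ rounds if its output in round $t$ is correct with probability at least $2/3$. It *converges* to $f$ in $t$ rounds if this holds for each round in $[t,2t]$ separately. All the deterministic networks we construct converge.

#### 1.2.1 Derandomization with Constant Overhead

**Theorem 1 (Derandomization).** *If an SNN of size $k$ computes a possibly partial function $f$ in $t$ rounds, then a deterministic network of size $O(k+\log t)$ computes $f$ in $t\cdot(k+\log t)^{O(1)}$ rounds.*

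For $t\le 2^{O(k)}$ the size grows by a constant factor. This covers all polynomial running times once $k\ge\log n$. The analogous statement for Turing machines, $\mathrm{BPL}=\mathrm L$, is a long-standing conjecture.

**Network Construction.** Let $s=k+\log t$. The input reaches the network through only $k$ linear forms. After rounding, it therefore selects one of only $2^{O(s^2)}$ automata. We show that $O(s^2)$ runs of Nisan's generator, described by $O(s^3)$ bits in total, serve all of these automata. A variant of the neuro-RAM stores this many bits in the synapses of $O(s)$ neurons, and the runs are replayed one after another.

#### 1.2.2 Very Long Computations

A stochastic network can do useful work for far more than $2^k$ rounds, by waiting for rare events.

**Theorem 2 (Long Computations).** *Suppose an SNN of size $k$ converges to a possibly partial Boolean function $f$ of $n$ bits in $t\ge4$ rounds. Then $f$ has deterministic networks of size*

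*(a) $O(k^2+\log\log t)$, and*

*(b) $2^{O(k^2)}+O(\log n)$.*

The terms $\log\log t$ and $\log n$ are necessary. Replacing $k^2$ by $k$ in (a) would collapse nondeterministic linear space to deterministic linear space with advice. Both claims are proved in Proposition 18.

#### 1.2.3 A Problem That Needs the Full Sigmoid

**Definition 3 (Kernel Testing).** *Let $M\ge2$, $m=\lceil\sqrt{\log M}\rceil$ and $d=4m$. The input is a matrix $A\in\{0,1\}^{M\times d}$ and a vector $c\in\mathbb Z^d$, each entry of which is given by a sign and $d$ bits. The output is $1$ exactly when $Ac=0$. The input length is $n=Md+d(d+1)$.*

A *random threshold* neuron fires with probability $0$, $1/2$ or $1$ according to whether its potential is negative, zero or positive. This is how neurons are used in [LMP17].

**Theorem 4 (Separation).** *An SNN of size $O(\sqrt{\log n})$ converges to kernel testing in $2^{2^{O(n)}}$ rounds. Every deterministic or random threshold network that computes it, in any number of rounds, has size $\Omega(\sqrt n/\log n)$.*

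So the exponent $k^2$ in Theorem 2(b) is optimal. The enormous running time is unavoidable: by Theorem 2(a), an SNN of this size needs $\log\log t=\Omega(\sqrt n/\log n)$ to converge. The full sigmoid can thus save more than exponentially many neurons, but by Theorem 1 it saves only a constant factor in $2^{O(k)}$ rounds.

#### 1.2.4 Applications to Similarity Testing

The tester of [LMP17] separates equal patterns from $\epsilon$-far ones with $O(\sqrt n\log n/\epsilon)$ neurons in $O(\sqrt n)$ rounds. Exact equality with sublinear size is left open there, the obstacle being that all inputs are excitatory.

**Theorem 5 (Similarity Testing).** *Let the input be $X_1,X_2\in\{0,1\}^n$.*

*(a) A deterministic network of size $O(\log n)$ decides whether $X_1=X_2$ in $O(\log n)$ rounds. Any SNN of size $k$ that does so in $t$ rounds has $k+\log t=\Omega(\log n)$.*

*(b) Let $0<\epsilon<1/2$. Any SNN of size $k$ that distinguishes $d_H(X_1,X_2)\le\epsilon n$ from $d_H(X_1,X_2)\ge(1-\epsilon)n$ in $t$ rounds has $k+\log t=\Omega(\epsilon\sqrt n)$. Size $O(\sqrt n)$ suffices deterministically.*

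If the synapses may be chosen at random, then $O(1)$ neurons solve (b) with error $\epsilon$, by comparing one random coordinate. The neuro-RAM was proposed as a way to imitate random synapses with noisy neurons. Part (b) shows that its $\sqrt n$ cost is inherent in polynomial time, even for this simple task.

**Scope.** Our simulations apply to single-valued functions. They do not cover timers, sampling, or tasks with many valid outputs. As in [LMP17], synaptic weights are unrestricted, and our equality tester uses $O(n)$-bit weights.

## 2 Computational Model and Preliminaries

### 2.1 Network Structure

A network has $n$ input neurons with no incoming edges, and $k$ other neurons, some of which are outputs. Weights are real and biases are nonnegative. Each neuron is *excitatory* (no negative outgoing weight) or *inhibitory* (no positive outgoing weight). Inputs and outputs are excitatory.

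### 2.2 Network Dynamics

The input $X\in\{0,1\}^n$ is fixed. The state $u\in\{0,1\}^k$ lists which other neurons fire, and is zero in round $0$. The potential of neuron $i$ is
$$\mathrm{pot}_i(X,u)=L_i(X)+w_i\cdot u-b_i,$$
where $L_i$ is a linear form with nonnegative coefficients. In an SNN, the neurons fire independently in the next round with probabilities $\sigma(\mathrm{pot}_i)$, where $\sigma(y)=1/(1+e^{-y})$. The temperature is absorbed into the weights. In a *deterministic network*, neuron $i$ fires exactly when $\mathrm{pot}_i\ge0$.

### 2.3 Additional Notation and Tools

Logarithms are in base 2. We write $|X|$ for Hamming weight and $d_H$ for Hamming distance. The maps $\mathrm{dec}$ and $\mathrm{bin}$ convert between binary strings and integers, least significant bit first. We describe our networks as programs for the following device.

**Definition 6 (Threshold Machine).** *A threshold machine with parameter $S$ is a multitape Turing machine with a finite control of constant size and $S$ cells per tape. The initial tape contents are arbitrary but independent of $X$. One binary track holds a string $r$.*

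*The machine has $S$ tests. These are real affine functions $g_i(X,r)$ with nonnegative coefficients on $X$. In each step it sees whether $g_i(X,r)\ge0$, where $i$ is the position of a designated head. It has no other access to $X$. In a noisy machine, some tests are instead coins, which return a fresh bit equal to $1$ with probability $\sigma(g_i(X,r))$.*

**Lemma 7 (Machines to Networks).** *For every threshold machine with parameter $S$ there is a deterministic network of size $O(S)$ with the following behavior. If the machine halts within $\tau$ steps, the outputs equal its answer from round $O(\tau)$ on. If it never halts, the outputs stay silent.*

*For a noisy machine and any $T$, there is an SNN of size $O(S)$ that can be coupled with the machine so that the same holds through round $T$, except with probability $0.01$.*

The proof is in Appendix A.1.

A single test can *decode* an affine function $g$ on a grid $\{\gamma_0+j\delta:0\le j\le J\}$. By this we mean finding the largest grid point that is at most $g$, or $\gamma_0$ if there is none. Use the test $g-\gamma_0-\delta\,\mathrm{dec}(r')$ for a fresh register $r'$ within $r$. Determine the bits of $r'$ from the most significant down, and cap the result at $J$. This takes $O(\log J)$ cells and steps. It is the successive decoding idea of [LMP17]; see also [HMP20].

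**Lemma 8 (Uses of Decoding).** *A threshold machine with parameter $O(S)$ can do the following.*

*(a) It can read, in $O(S)$ steps, any word of a fixed table of $S^2$ words of $S$ bits.*

*(b) If $S\ge\sqrt n$, it can read any bit of $X$.*

*(c) If $S\ge\log n$, then after $O(\log n)$ initial steps it can use tests with coefficients of either sign on $X$.*

*Proof.* (a) Regard the words as integers $D_{ij}$ with $i,j\le S$. Test $i$ decodes $\sum_jD_{ij}r_j$. To read $D_{ij}$, set $(r_1,\dots,r_S)$ to the $j$th unit vector.

(b) As in the neuro-RAM, split $X$ into at most $S$ blocks of at most $S$ bits. Test $i$ decodes the integer value of block $i$.

(c) Decode $|X|$ once and keep it in a register $r'$. Replace each test $g$ by $g+C|X|-C\,\mathrm{dec}(r')$. This has the same value, and its coefficients on $X$ are nonnegative when $C$ is large. ∎

Part (c) is related to the removal of negations on a fixed Hamming slice [Ber82].

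## 3 The Derandomized Network

In this section we prove Theorem 1. Fix the SNN and put $s=k+\lceil\log t\rceil+40$. Let $a=\lceil\log(1000kt)\rceil$. A *word* is a string of $\rho$ bits, where $a\le\rho=O(s)$ is fixed in Lemma 10.

### 3.1 Reduction to a Small Family of Automata

**Lemma 9 (Few Automata).** *Each input $X$ can be assigned a deterministic automaton $\mathcal A_X$ that reads words and has $W=4^k(kt+1)$ states, so that:*

1. *After $kt$ or more uniformly random words, its state contains a vector whose distribution is within total variation distance $0.01$ of the SNN's state in round $t$.*
2. *At most $2^{O(s^2)}$ distinct automata arise.*
3. *A threshold machine with parameter $O(s)$ can perform a transition of $\mathcal A_X$ in $s^{O(1)}$ steps.*

*Proof.* Let $\delta=2^{-a}$ and $G=\delta\mathbb Z\cap[-a,a]$. Let $y_i(X,u)$ be the result of decoding $\mathrm{pot}_i(X,u)$ on $G$. Since $\sigma'\le1/4$ and $\sigma(-a)\le\delta$, we have $|\sigma(y_i)-\sigma(\mathrm{pot}_i)|\le\delta$.

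Fix a routine that maps $y\in G$ to a multiple $\tilde\sigma(y)\in[0,1]$ of $\delta$ within $2\delta$ of $\sigma(y)$. Summing $O(a)$ terms of the exponential series in $O(a)$-bit arithmetic gives such a routine with space $O(a)$ and time $a^{O(1)}$.

The automaton updates one neuron per word. Its state holds the previous round's vector $u$, the part of the next vector built so far, and the number of updates made. Neuron $i$ fires if the first $a$ bits of the word, read as a fraction in $[0,1)$, are less than $\tilde\sigma(y_i(X,u))$. After $kt$ updates the state freezes. Each update has error at most $3\delta$, and $3\delta kt<0.01$, which gives (1). Using one decoding test per neuron gives (3).

For (2), the values $y_i(X,u)$ for all $u$ are determined by the position of the single number $L_i(X)$ among the thresholds
$$\gamma+b_i-w_i\cdot u,\qquad \gamma\in G,\ u\in\{0,1\}^k.$$
These thresholds do not depend on $X$. So there are at most $(2^k|G|+1)^k=2^{O(s^2)}$ automata. ∎

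### 3.2 A Short Table of Pseudorandom Runs

Let $\ell=\lceil\log(kt)\rceil$. Consider the maps $h(y)=Hy+e$ on $\mathbb F_2^\rho$, where $H$ is a Toeplitz matrix. They form a pairwise independent family. Each is described by three words and can be evaluated in space $O(\rho)$ and time $\rho^{O(1)}$.

For a sequence $\mathbf h=(h_1,\dots,h_\ell)$, Nisan's generator is
$$G_0(y)=y,\qquad G_j(y)=G_{j-1}(y)\,\|\,G_{j-1}(h_j(y)),$$
where $\|$ is concatenation. Call $\mathbf h$ *good* for an automaton if, for uniform $y$, the state reached on $G_\ell(y)$ is within total variation distance $0.01$ of the state reached on $2^\ell$ uniform words.

**Lemma 10 (Nisan [Nis92]).** *For a suitable $\rho=O(s)$ and any fixed $W$-state automaton, a random $\mathbf h$ is good with probability at least $1-2^{-s}$.*

We recall the proof in Appendix A.2.

A union bound over all the automata calls for $\Theta(s^2)$ runs. Giving each run its own $\mathbf h$ could take $\Theta(s^3)$ words, which is more than Lemma 8(a) provides. We therefore let $\Theta(s)$ runs share each sequence.

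**Lemma 11 (One Table for All Inputs).** *For some $p=O(s)$, there are sequences $\mathbf h^1,\dots,\mathbf h^p$ and words $y_{ij}$, $1\le i,j\le p$, with the following property. For every $X$ in the domain of $f$, more than half of the $p^2$ runs of $\mathcal A_X$ generated by the pairs $(\mathbf h^i,y_{ij})$ end with output $f(X)$.*

*Proof.* Take $p=Cs$ and choose everything independently and uniformly. Fix $X$. The probability that at least $p/20$ sequences are not good for $\mathcal A_X$ is at most
$$2^p\,2^{-sp/20}\le2^{-sp/40},$$
since $s\ge40$.

Condition on any choice of sequences outside this event. The $p^2$ runs are now independent. The expected fraction of correct runs is at least $0.95\,(2/3-0.02)>0.6$. By Hoeffding's inequality, the probability that at most half are correct is at most $e^{-p^2/50}$.

Two inputs in the domain with the same automaton have the same value of $f$, because $2/3-0.01>1/2$. So it suffices to take a union bound over automata. The total failure probability is at most
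$$2^{O(s^2)}\left(2^{-Cs^2/40}+e^{-C^2s^2/50}\right),$$
which is $2^{-\Omega(s^2)}$ for a large constant $C$. ∎

*Proof of Theorem 1.* The table of Lemma 11 has $3p\ell+p^2=O(s^2)$ words. By Lemma 8(a), a machine with parameter $O(s)$ can read it.

The machine performs the runs one at a time. To obtain the word of $G_\ell(y)$ with binary index $j_\ell\cdots j_1$, it starts from $y$ and, for $i=\ell,\dots,1$, applies $h_i$ if $j_i=1$. This needs only one hash function on the tape at a time. It feeds the word to $\mathcal A_X$ using Lemma 9(3).

For each output bit in turn, it performs all the runs and records the majority value. By Lemma 11 the result is $f(X)$. The tapes hold $O(1)$ words, one automaton state, the answer, and $O(1)$ counters, for $O(s)$ cells in total. There are at most $k\cdot p^2\cdot kt$ transitions, each taking $s^{O(1)}$ steps. Lemma 7 completes the proof. ∎

## 4 Derandomizing Very Long Computations

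We now prove Theorem 2. By Theorem 1 we may assume $t\ge1200$.

### 4.1 High Level Approach and Intuition

In Section 3, rounding errors added up over all $t$ rounds. Here we stop the network at a random time, so that the answer becomes an absorption probability. Such probabilities are stable under small *relative* errors, however long absorption takes. This stability is familiar from two-way probabilistic automata [DS90]. We then compute the absorption probability with determinants, following [BCP83].

### 4.2 Reduction to an Absorbing Chain

Run the SNN together with an independent counter. The counter starts at $0$ and increases with probability $600/t$ in each round. Stop when it reaches $900$, and read the output.

The stopping time has mean $3t/2$ and variance at most $t^2/400$. By Chebyshev's inequality it lies in $[t,2t]$ with probability at least $0.99$. So the output read is correct with probability at least $0.66$.

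This is an absorbing chain with $N=900\cdot2^k$ transient states $(u,j)$. In each row, its nonzero transition probabilities are proportional to the weights
$$Q\big((u,j),(u',j')\big)=\exp\Big(\sum_iu'_i\,\mathrm{pot}_i(X,u)\Big)\cdot\begin{cases}600&j'=j+1,\\ t-600&j'=j.\end{cases}\tag{1}$$

A *forest* chooses one outgoing edge from each transient state and contains no cycle or loop. Its weight is the product of its edge weights.

**Fact 12 (Forest Formula, [FW84, Ch. 6, §3]).** *Consider a finite chain in which absorption is certain. The probability of moving from $\alpha$ into a set $Z$ of absorbing states is the total weight of the forests in which the path from $\alpha$ ends in $Z$, divided by the total weight of all forests.*

Rescaling a row cancels in this ratio, so we may use the weights (1). Each forest has $N$ edges. Hence multiplying each weight by a factor in $[e^{-\eta},e^\eta]$ changes an absorption probability by a factor of at most $e^{2N\eta}$.

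### 4.3 Computing the Absorption Probability

**Lemma 13 (Determinants with Long Entries).** *Given access to the bits of an $N\times N$ integer matrix with $B$-bit entries, the sign and any bit of its determinant can be computed in space $O(\log^2N+\log B)$.*

Appendix B derives this from standard results.

*Proof of Theorem 2(a).* Let $R=\lceil\log(200kt)\rceil$, and truncate every value $\mathrm{pot}_i/\ln2$ to $[-R,R]$. Each firing probability changes by at most $2^{-R}$. The expected number of neuron updates is $3kt/2$, and the counter is independent of the network. By coupling, the truncated chain is correct with probability at least $0.65$.

Set $\eta=1/(100N)$. For any edge of the truncated chain, a threshold machine can compute $\log Q$ within $\eta/10$. It decodes the truncated values $\mathrm{pot}_i/\ln2$ one at a time, on a dyadic grid of spacing $\Theta(\eta/k)$, and accumulates their sum over the $i$ with $u'_i=1$. It then adds an approximation of $\log600$ or $\log(t-600)$ stored on its initial tape. This uses $k$ tests and $O(k+\log R)$ cells.

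Exponentiate the fractional part of the result to $O(k)$ bits, and treat the integer part as a binary shift. After scaling all weights by a common power of two, we get integer weights $\tilde Q$ with $O(kR)$ bits, each within a factor $e^{\eta}$ of the scaled true weight. Any bit of any $\tilde Q$ can be recomputed in $O(k+\log R)$ cells. By Fact 12, the chain with weights $\tilde Q$ is correct with probability at least $0.65e^{-0.02}>1/2$.

The probabilities $p_\alpha$ of output $1$ in this chain are the unique solution of
$$\sum_\beta\tilde Q(\alpha,\beta)(p_\alpha-p_\beta)=0\qquad(\alpha\text{ transient}),$$
with $p_\beta\in\{0,1\}$ prescribed at absorbing states. By Cramer's rule, the value at the start state is a ratio of two $N\times N$ determinants. Their entries are signed sums of weights, so they have $O(kR)$ bits and can be computed from the weights in space $O(k+\log R)$.

By Lemma 13, the machine can compare this ratio with $1/2$ in space $O(k^2+\log R)=O(k^2+\log\log t)$. Apply Lemma 7. ∎

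*Proof of Theorem 2(b).* Use the weights (1) without truncation. Each forest has weight $\gamma\exp(\sum_ie_iL_i(X))$, where $\gamma>0$ and $e\in\{0,\dots,N\}^k$ do not depend on $X$. Group the forests by $e$ and by the output reached from the start state.

By Fact 12, the probability of output $z\in\{0,1\}$ is then proportional to $\sum_{j\in J_z}e^{\ell_j(X)}$. Here the $\ell_j$ are affine functions, and their total number is $H\le2(N+1)^k=2^{O(k^2)}$.

Give the machine a decoding test for every difference $\ell_j-\ell_{j'}$, using Lemma 8(c). It first finds an index $j^*$ that maximizes $\ell_j(X)$. It then decodes each $\ell_j-\ell_{j^*}$ on a grid of spacing $\Theta(1/H)$ covering $[-\ln(100H),0]$, and obtains $e^{\ell_j-\ell_{j^*}}$ within $0.02/H$.

After division by $e^{\ell_{j^*}}$, the two sums total at least $1$. So the correct one exceeds the other by at least $0.32$, while the total error is at most $0.02$. The machine outputs the index of the larger sum. Its parameter is $H^{O(1)}+O(\log n)$, and Lemma 7 applies. ∎

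## 5 Separating Sigmoidal and Threshold Neurons

In this section we prove Theorem 4.

### 5.1 High Level Approach and Intuition

**Multiplying in the Tail of the Sigmoid.** A strongly inhibited neuron with potential $y$ fires with probability about $e^y$. It fires $c$ times in a row with probability about $e^{cy}$. Thus $O(d)$ neurons give access to $2^{\Theta(d^2)}$ integer combinations of $d$ potentials, at unlimited precision. We compare two such combinations by racing rare events, as in Freivalds' automaton for $\{0^j1^j\}$ [Fre81].

**One Direction per Threshold Neuron.** For each threshold neuron we identify the vector $c$ for which it is best suited, and we choose a $c$ that is best for none of them. A pigeonhole argument gives a change to $A$ that destroys $Ac=0$ but barely moves any potential. Anticoncentration then gives a matrix at which this change crosses no threshold. The use of maximal lists with separated subset sums is borrowed from inverse Littlewood–Offord theory [TV09].

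### 5.2 The Sigmoidal Network

**Lemma 14 (Racing).** *Suppose a noisy machine can run two experiments with success probabilities $p_\pm\le0.001$, where*
$$0.99\,\kappa e^{10P_\pm}\le p_\pm\le\kappa e^{10P_\pm}$$
*for integers $P_+,P_-$ and some $\kappa>0$. Then it can decide whether $P_+=P_-$ with error at most $0.01$, using $O(1)$ extra cells and $O(1/p_+)$ experiments in expectation.*

*Proof.* A *race* repeats both experiments until exactly one succeeds. The odds that $+$ wins are $p_+(1-p_-)/(p_-(1-p_+))$, which is within a factor $1.02$ of $e^{10(P_+-P_-)}$. Run ten races, and answer "equal" if each side wins at least once. If $P_+=P_-$, the error is at most $2(0.51)^{10}<0.01$. Otherwise it is at most $10\cdot1.02e^{-10}<0.01$. Each repetition ends the race with probability at least $p_+/2$. ∎

**Lemma 15 (Upper Bound).** *An SNN of size $O(d)=O(\sqrt{\log n})$ converges to kernel testing in $2^{2^{O(n)}}$ rounds.*

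*Proof.* Let $\beta=d2^d$ and $a_i=\sum_{j=1}^M\beta^{j-1}A_{ji}$. Every entry of $Ac$ has absolute value less than $\beta$. Looking at the first nonzero entry modulo $\beta$ shows that $Ac=0$ if and only if $\sum_ic_ia_i=0$. Equivalently, $P_+=P_-$, where
$$P_+=\sum_{c_i>0}c_ia_i,\qquad P_-=\sum_{c_i<0}|c_i|a_i.$$

Let $H=10\beta^M+\ln(1000\beta)$. Coin $i$ has probability $\sigma(10a_i-H)$, and a reference coin has probability $\sigma(-H)$.

Experiment $+$ tosses the reference coin once. Then, for each $i$, it makes $|c_i|$ tosses, using coin $i$ if $c_i>0$ and the reference coin otherwise. It succeeds if every toss gives $1$. Experiment $-$ is the same with the signs reversed. The machine decodes one $c_i$ at a time, so it needs $O(d)$ cells and tests.

Each experiment makes $\nu=1+\|c\|_1\le\beta$ tosses. Every coin's argument $y$ satisfies $e^y\le1/(1000\beta)$, and $e^y(1-e^y)\le\sigma(y)\le e^y$. So Lemma 14 applies with $\kappa=e^{-H\nu}$.

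Since $H\nu=2^{O(n)}$, Markov's inequality shows that the machine halts within $2^{2^{O(n)}}$ steps with probability at least $0.99$. Apply Lemma 7 with $T$ equal to twice the corresponding number of rounds. ∎

### 5.3 Lower Bound for Threshold Networks

Consider a deterministic or random threshold network of size $K$. We allow input weights of either sign. The contribution of $A$ to neuron $i$ is $\Lambda_i(A)=\sum_j\lambda_{ij}\cdot A_j$, where $A_j$ is row $j$ and $\lambda_{ij}\in\mathbb R^d$.

Once $c$ is fixed, neuron $i$ compares $\Lambda_i(A)$ with one of at most $2^K$ *thresholds*, according to the network state. Suppose $\Lambda_i(A)-\theta$ and $\Lambda_i(A')-\theta$ have the same sign in $\{-,0,+\}$ for every $i$ and every threshold $\theta$ of neuron $i$. Then the network has the same transition probabilities on $(A,c)$ and $(A',c)$.

Put $q=2dK$ and $\Gamma=Md\cdot d!$. We will find such a pair with $Ac=0\ne A'c$ whenever
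$$M-3qK>(2q+1)K\log(8\Gamma).\tag{2}$$
Assume (2). In particular $q<M$ and $K<M$.

**A Family of Directions.** Let $\pi=(1,2,\dots,2^{m-1})$. Let $\mathcal C$ be the set of vectors
$$c=(y;\,-\pi;\,\pi;\,\pi),\qquad y\in\{0,\dots,2^m-1\}^m.$$
These $2^{m^2}\ge M$ vectors are pairwise non-parallel.

Let $e_0,\dots,e_{m-1}$ be the unit vectors of $\mathbb R^m$. Define $V_c\subseteq\{0,1\}^d$ to consist of the zero vector, the vectors
$$(e_i;\mathrm{bin}(y_i);0;0),\qquad(0;e_i;e_i;0),\qquad(0;e_i;0;e_i)\qquad(0\le i<m),$$
and the vectors $(0;e_{i+1};e_i;e_i)$ for $0\le i<m-1$.

Then $|V_c|=d$, and every member is orthogonal to $c$. Conversely, a vector orthogonal to $V_c$ is determined by the first coordinate of its second block, so it is a multiple of $c$. It follows that $V_c\cup V_{c'}$ spans $\mathbb R^d$ whenever $c\ne c'$. Let $e_*=(0;e_0;0;0)$, so that $c\cdot e_*=-1$.

**The Scale of a Neuron.** Fix $i$ and $c$. A *list* is a sequence of pairs $(j,v)$ with distinct rows $j$ and with $v\in V_c$. Its *values* are the numbers $\lambda_{ij}\cdot v$. Its *gap* is the least absolute value of a nontrivial $\{0,\pm1\}$-combination of its values. The empty list has infinite gap.

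Let $\tau_i^c$ be the largest gap of a list of length $q$, and let $U_i^c$ be a list attaining it. Let $B_i^c$ be a list that has gap greater than $\tau_i^c$ and cannot be extended while keeping that property. Its length is less than $q$.

Adding any pair on a new row to $B_i^c$ creates a combination of absolute value at most $\tau_i^c$, and this combination must use the new value. Therefore:

> $(\ast)$ For every row $j$ not in $B_i^c$ and every $v\in V_c$, the number $\lambda_{ij}\cdot v$ is within $\tau_i^c$ of a $\{0,\pm1\}$-combination of the values of $B_i^c$.

For each $i$, choose $c^{(i)}\in\mathcal C$ minimizing $\tau_i^c$. Since $K<|\mathcal C|$, we can fix a vector $c\in\mathcal C$ different from every $c^{(i)}$. Write $\tau_i=\tau_i^c$.

Let $J$ be the set of rows that occur in none of the lists $U_i^c$, $B_i^c$ and $B_i^{c^{(i)}}$, for $1\le i\le K$. Then $|J|\ge M-3qK$. Put $g_{ij}=\lambda_{ij}\cdot e_*$.

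**Lemma 16 (A Small Perturbation).** *There is a nonzero $\Delta\in\{0,\pm1\}^M$, supported on $J$, with $\big|\sum_j\Delta_jg_{ij}\big|\le\tau_i/4$ for every $i$.*

*Proof.* Fix $i$ and choose a basis of $\mathbb R^d$ from $V_c\cup V_{c^{(i)}}$. By Cramer's rule, there is an integer $D_i\ge1$ such that $D_ie_*$ is a combination of these $d$ vectors with integer coefficients of absolute value at most $d!$.

Apply $(\ast)$ for $c$ and for $c^{(i)}$, and recall that $\tau_i^{c^{(i)}}\le\tau_i$. It follows that for every $I\subseteq J$, the number $D_i\sum_{j\in I}g_{ij}$ is within $\Gamma\tau_i$ of an integer combination of the values of $B_i^c$ and $B_i^{c^{(i)}}$. There are fewer than $2q$ such values, and the coefficients have absolute value at most $\Gamma$.

As $I$ varies, these numbers are therefore covered by at most
$$(2\Gamma+1)^{2q}\cdot8\Gamma\le(8\Gamma)^{2q+1}$$
closed intervals of length $\tau_i/4$. When $\tau_i=0$, the intervals are points.

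By (2), we have $2^{|J|}>(8\Gamma)^{(2q+1)K}$. So two distinct subsets of $J$ fall in the same interval for every $i$. Let $\Delta$ be the difference of their indicator vectors. Since $D_i\ge1$, it has the required property. ∎

**Lemma 17 (Avoiding the Thresholds).** *There is a matrix $A$ with rows in $V_c$ such that $A'=A+\Delta e_*^{\mathsf T}$ is a $0/1$ matrix and, for each $i$ with $\tau_i>0$, every threshold of neuron $i$ is more than $\tau_i/4$ away from $\Lambda_i(A)$.*

*Proof.* For $j\in J$, set $A_j=(0;e_0;e_0;0)$ if $\Delta_j=-1$, and $A_j=0$ otherwise. This makes $A'$ a $0/1$ matrix. Choose the remaining rows independently and uniformly from $V_c$.

Fix $i$ with $\tau_i>0$ and a threshold $\theta$. Every pair $(j,v)$ in $U_i^c$ has $v\neq0$ and $j\notin J$. Call the pair *active* if $A_j\in\{0,v\}$. The pairs are active independently, each with probability $2/d$.

Condition on the set of active pairs, say of size $h$, and on all other rows. Then $\Lambda_i(A)$ is uniform on $2^h$ numbers that are pairwise at least $\tau_i$ apart. At most one of them is within $\tau_i/4$ of $\theta$. Hence
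$$\Pr\big[\,|\Lambda_i(A)-\theta|\le\tau_i/4\,\big]\le\mathrm E[2^{-h}]=(1-1/d)^q\le e^{-2K}.$$
There are at most $K2^K$ pairs $(i,\theta)$, and $K2^Ke^{-2K}<1$. ∎

*Proof of Theorem 4.* The upper bound is Lemma 15. For the lower bound, suppose (2) holds and take $A,A'$ from Lemma 17. Then $Ac=0$ and $A'c=-\Delta\ne0$.

By Lemma 16, $|\Lambda_i(A')-\Lambda_i(A)|\le\tau_i/4$. If $\tau_i=0$, the two values are equal. If $\tau_i>0$, they lie strictly on the same side of every threshold. So the network has the same output distribution on both inputs in every round, and it does not compute kernel testing.

A correct network must therefore violate (2). Since $q=O(mK)$ and $\log\Gamma=O(m^2)$, this gives $M=O(K^2m^3)$. Finally, $n=\Theta(Mm)$ and $m^2=\Theta(\log n)$, so $K=\Omega(\sqrt n/\log n)$. ∎

The lower bound is tight up to the factor $\log n$. By Lemma 8(b), a deterministic network of size $O(\sqrt n)$ can check the rows one by one.

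## 6 Applications

### 6.1 Exact Equality

*Proof of Theorem 5(a).* By Lemma 8(c), a machine with parameter $O(\log n)$ can test both $\mathrm{dec}(X_1)-\mathrm{dec}(X_2)\ge0$ and the reverse inequality in $O(\log n)$ steps. Lemma 7 gives the network.

For the lower bound we count alternations along a chain, as in [Mar58]. Start with $X_1=X_2=0$. For each coordinate in turn, switch it on first in $X_1$ and then in $X_2$. The correct answer changes $2n$ times.

A deterministic network of size $K$ is governed by the $K2^K$ predicates $\mathrm{pot}_i(X,u)\ge0$. Since inputs are excitatory, each predicate changes at most once along the chain. Every change of the answer requires some predicate to change. So $K2^K\ge2n$, and Theorem 1 gives $k+\log t=\Omega(\log n)$. ∎

### 6.2 Tolerant Similarity Testing

*Proof of Theorem 5(b).* For the upper bound, compute the Hamming distance using Lemma 8(b). For the lower bound, by Theorem 1 it suffices to show that a deterministic network has size $K=\Omega(\epsilon\sqrt n)$.

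The network's behavior is determined by the position of each $L_i(X_1,X_2)$ among at most $2^K$ thresholds. Binary search finds these positions with $K(K+1)$ adaptive comparisons of the form $\alpha(X_1)+\beta(X_2)\ge\theta$.

We use the rectangle argument of [GT91]. Given a rectangle $U\times V$ and a comparison, take the medians of $\alpha$ on $U$ and of $\beta$ on $V$. If they sum to at least $\theta$, keep the elements at or above the medians. Otherwise keep those at or below. This fixes the comparison and retains at least half of each side. We end with sets $U,V\subseteq\{0,1\}^n$, each of density at least $2^{-K(K+1)}$, such that the output is constant on $U\times V$.

This rectangle cannot contain instances of both kinds. So $U$ is at distance more than $\epsilon n$ either from $V$ or from the set of bitwise complements of $V$.

Two subsets of the cube at distance $r$ have densities whose product is at most $e^{-r^2/n}$. This follows from the bounded differences inequality, applied to both tails of the distance from the first set. Thus $4^{-K(K+1)}\le e^{-\epsilon^2n}$, and $K=\Omega(\epsilon\sqrt n)$. ∎

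### 6.3 Limits of Derandomization

**Proposition 18.** *(a) An SNN of size $O(1)$ converges to the predicate $|X_1|=|X_2|$ in $2^{O(n)}$ rounds, while deterministic networks need size $\Omega(\log n)$. So the terms $\log\log t$ and $\log n$ in Theorem 2 are necessary.*

*(b) Suppose Theorem 2(a) held with convergent deterministic networks of size $O(k+\log\log t)$. Then $\mathrm{NSPACE}(n)\subseteq\mathrm{DSPACE}(n)/\mathrm{poly}$, where the advice is on a read-only tape.*

*Proof.* (a) Apply Lemmas 14 and 7 to the two coins $\sigma(10|X_i|-10n-10)$ for $i=1,2$. The chain argument of Section 6.1 applies to this predicate unchanged.

(b) Take a language in $\mathrm{NSPACE}(n)$. As in [Gil77], a noisy machine with parameter $O(n)$ can repeatedly guess computation paths of length $2^{O(n)}$, halting with output $1$ if one accepts. By Lemma 7, an SNN of size $O(n)$ converges to the language in $2^{2^{O(n)}}$ rounds.

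The hypothesis gives a deterministic network of size $K=O(n)$ that converges in some number $t'$ of rounds. If $t'\ge2^K$, the interval $[t',2t']$ covers the whole eventual cycle of states, so the output in round $2^K$ is also correct. Thus round $\min(t',2^K)$ gives the answer on every input.

Each neuron is a threshold function of $O(n)$ bits, so it has an equivalent representation with $O(n\log n)$-bit integer weights [Mur71]. With these weights and the round number as advice, the network can be simulated in space $O(n)$. ∎

## References

- [Adl78] L. Adleman. Two theorems on random polynomial time. FOCS, 1978.
- [BCP83] A. Borodin, S. Cook, N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control*, 1983.
- [Ber82] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
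- [CDL01] A. Chiu, G. Davida, B. Litow. Division in logspace-uniform NC¹. *RAIRO Theoretical Informatics and Applications*, 2001.
- [CKKLW95] F. Cucker, M. Karpinski, P. Koiran, T. Lickteig, K. Werther. On real Turing machines that toss coins. STOC, 1995.
- [FK06] L. Fortnow, A. Klivans. Linear advice for randomized logarithmic space. STACS, 2006.
- [Fre81] R. Freivalds. Probabilistic two-way machines. MFCS, 1981.
- [FW84] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
- [Gil77] J. Gill. Computational complexity of probabilistic Turing machines. *SIAM Journal on Computing*, 1977.
- [GT91] H. Gröger, G. Turán. On linear decision trees computing Boolean functions. ICALP, 1991.
- [HMP20] Y. Hitron, C. Musco, M. Parter. Spiking neural networks through the lens of streaming algorithms. arXiv:2010.01423.
- [HP19] Y. Hitron, M. Parter. Counting to ten with two fingers: compressed counting with spiking neurons. arXiv:1902.10369.
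- [Juk18] S. Jukna. Derandomizing dynamic programming and beyond. ECCC TR18-051.
- [LMP17] N. Lynch, C. Musco, M. Parter. Neuro-RAM unit with applications to similarity testing and compression in spiking neural networks. arXiv:1706.01382.
- [LRWW26] J. Li, D. Reichman, R. Williams, T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.
- [Mar58] A. Markov. On the inversion complexity of a system of functions. *Journal of the ACM*, 1958.
- [Mur71] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.
- [MV97] M. Mahajan, V. Vinay. Determinant: combinatorics, algorithms, and complexity. *Chicago Journal of Theoretical Computer Science*, 1997.
- [Nis92] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 1992.
- [PS89] I. Parberry, G. Schnitger. Relating Boltzmann machines to conventional models of computation. *Neural Networks*, 1989.
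- [TV09] T. Tao, V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 2009.

## A Missing Details for the Derandomized Network

### A.1 Proof of Lemma 7

**One Step.** Encode a configuration by $O(S)$ indicator bits for the tape symbols, head positions and control state. Halting configurations are fixed points.

One step is computed by a threshold circuit of constant depth and size $O(S)$. Each test is one gate. The scanned symbols and the selected test result are ORs of $S$ ANDs. A constant-size circuit evaluates the transition rule. Each cell is then updated from its own bits, those of its neighbors, and the result of the rule. Only the test gates read $X$, and they do so with nonnegative weights.

**Closing the Loop.** Store each configuration bit XORed with its initial value, so that the zero vector encodes the initial configuration. Insert copy gates to make the circuit layered, with constant depth $D\ge2$. Identify the last layer with the configuration layer. In round $Dj$, this layer holds the configuration after $j$ steps. Its values in other rounds do not affect these rounds.

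**Clock and Output.** Add a chain of $D-1$ clock neurons. The first fires when the whole chain was silent in the previous round, and each of the others copies its predecessor. The chain is silent exactly in the rounds divisible by $D$.

For each answer bit, add a gate that fires when the clock is silent, the configuration is halting, and the bit is $1$. It excites an output neuron with a self-loop.

**Signs and Biases.** Replace each non-output gate by an excitatory and an inhibitory twin with the same incoming weights. Route its positive edges from the first twin and its negative edges from the second.

Add a start neuron with bias $0$ and no incoming edges, which fires from round $1$ on. Give every other non-input neuron an additional large bias $H$ and an edge of weight $H$ from the start neuron. All biases are now nonnegative, and the computation is delayed by one round.

**Noisy Machines.** Implement each coin by one excitatory sigmoidal neuron, followed by a twinned copy gate. Lower the threshold of each deterministic gate slightly, so that its function is unchanged and its potential is never zero on Boolean inputs. Scale the weights and bias of these gates until the probability that any of them errs within $T$ rounds is at most $0.001$.

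Now add the start neuron, with bias $0$ and a heavy self-loop. It fires within ten rounds except with probability $2^{-10}$. Take its self-loop and $H$ large enough. Then, except with probability $0.001$, no other neuron fires until after it does, and it keeps firing through round $T$. Outside these events, the network simulates the machine with a delay of at most ten rounds. ∎

### A.2 Proof of Lemma 10

Let $P_j(\alpha,\beta)$ be the probability over $y$ that $G_j(y)$ takes state $\alpha$ to state $\beta$. Fix $h_1,\dots,h_{j-1}$. Let $E_{\alpha\beta}$ be the set of $y$ for which $G_{j-1}(y)$ takes $\alpha$ to $\beta$. Then
$$P_j(\alpha,\beta)=\sum_\mu\Pr_y\big[y\in E_{\alpha\mu},\ h_j(y)\in E_{\mu\beta}\big].$$
By pairwise independence, each summand has mean $P_{j-1}(\alpha,\mu)P_{j-1}(\mu,\beta)$ and variance at most $2^{-\rho}$ over the choice of $h_j$.

Let $\eta=1/(100\cdot2^\ell W^2)$. By Chebyshev's inequality, all summands at all levels are within $\eta$ of their means, except with probability $\ell W^3\eta^{-2}2^{-\rho}$. This is at most $2^{-s}$ for some $\rho=O(s)$.

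In that event $\|P_j-P_{j-1}^2\|\le W^2\eta$ in the maximum row-sum norm. All the matrices are stochastic, so
$$\|P_j-P_0^{2^j}\|\le W^2\eta+2\,\|P_{j-1}-P_0^{2^{j-1}}\|.$$
Hence $\|P_\ell-P_0^{2^\ell}\|\le2^\ell W^2\eta=0.01$. ∎

## B Missing Proof for Very Long Computations

*Proof of Lemma 13.* We use two known results.

- The determinant is an entry of a product of $N^{O(1)}$ matrices of dimension $N^{O(1)}$. Their entries are $0$, $\pm1$, or entries of the given matrix up to sign, and their layout is computable in space $O(\log N)$ [MV97].
- Integer multiplication, iterated addition, division with remainder, and conversion from Chinese remainder representation to binary are computable in logarithmic space [CDL01].

The determinant has absolute value at most $N!\,2^{NB}$. So it is determined by its residues modulo $(NB)^{O(1)}$ primes of $b=O(\log(NB))$ bits each.

Store one such prime $p$. Reducing a matrix entry modulo $p$ takes space $O(b)$. Multiplying adjacent pairs of matrices modulo $p$ is a logarithmic-space map on strings of length $N^{O(1)}b$, and $O(\log N)$ applications of this map give the whole product. Composing them by recomputation takes space
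$$O\big(b+\log N\,(\log N+\log b)\big)=O(\log^2N+b),$$
since $\log N\log b\le\log^2N+\log^2b$.

Recovering the signed determinant from residues that are recomputed on demand takes $O(b)$ further space. The total is $O(\log^2N+\log B)$. ∎
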